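# A short proof of asymptotic normality for the mean-score estimator with a known single index

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the asymptotic linearity and normality stated by Sun and Wang (2019) for their estimator in linear regression with a covariate missing at random. As in their proof, the kernel weights use the true single index. Collecting the imputed scores by donor gives an exact identity in which the total donor weights need only be consistent, so no second-order expansion or projection is required. We use the original regularity conditions, with smoothness understood on the whole line, and two tail conditions. The first is a finite fourth moment of the covariates. The second is either an inverse-moment bound on the index density, for kernels of any order, or log-concavity of the kernel. Counterexamples show that the statement is false if either tail condition is omitted.

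**Keywords** Asymptotic linearity · Donor weights · Kernel imputation · Missing at random · Single-index model

## 1 Introduction

When a covariate is recorded for only part of a sample, the score of an incomplete case can be imputed by borrowing covariate values from similar complete cases, called donors. One donor serves many recipients, so the imputed scores are dependent. We study this dependence in the model $y=W^\top\beta+\varepsilon$, where $W=(1,X,Z^\top)^\top$, $E(\varepsilon|W)=0$, and the scalar $X$ is missing at random (MAR).

Reilly and Pepe (1995) introduced the mean-score method for discrete data, and Cheng (1994) studied kernel imputation of a mean. Wang and Wang (2001) treated kernel versions of the mean-score method. Sun and Wang (2019) reduced the smoothing to one dimension with a single-index model. Their Theorem 1, the subject of this paper, gives the limit distribution of the resulting estimator. Its proof follows Wang and Wang (2001) in linearizing a kernel ratio and projecting the linear term. Delyon and Portier (2016) analyze a related ratio in detail by expansions and $U$-statistics.

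The matching literature takes another route. Abadie and Imbens (2006, 2012) collect terms according to how often each observation is used and then condition on the design. Lin et al. (2023) and Lin and Han (2022) show that total donor weights estimate a density ratio. Theorem 4.1(ii) of Lin and Han (2022) is the closest precursor of our Lemma 1. It concerns nonnegative, compactly supported kernels and a density bounded away from zero, and their estimator removes bias by a regression adjustment. See also Ding et al. (2025) for kernel matching on a propensity score, and Viel (2026) for nearest-neighbor matching on unbounded supports.

We borrow the regrouping by donors from this literature, but none of its theorems. It reduces the theorem of Sun and Wang to two mean-and-variance calculations for sums of independent terms. The first of these also gives convergence of the slope matrix. The theorem cannot be proved exactly as printed, because its conditions permit tails that destroy root-$n$ consistency. We prove all its conclusions, over its whole bandwidth range, when $E|W|^4<\infty$ and either the index density satisfies an inverse-moment bound or the kernel is log-concave. For the Gaussian kernel used by Sun and Wang, the fourth moment is thus the only added condition, and its order cannot be lowered.

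Section 2 recalls the estimator and the existing argument. Section 3 derives the identity on which our proof rests. The results are stated in Sect. 4, the counterexamples are in Sect. 5, and Sect. 6 discusses scope. Conditions and proofs are collected in the Appendix.

## 2 Brief review of existing results

### 2.1 Mean-score estimator

Let $(y_i,X_i,Z_i,R_i)$, $1\le i\le n$, be independent and identically distributed (i.i.d.), with $R_i=1$ when $X_i$ is observed. Write $Q=(y,Z^\top)^\top$ and $\beta=(\beta_0,\beta_1,\beta_Z^\top)^\top$. MAR means that $\pi=P(R=1|X,Q)$ depends on $Q$ only. The index is $u=y-\beta_Z^\top Z$. The single-index model, which Sun and Wang apply to both $X$ and $X^2$ in their Eqs. (8) and (9), is

$$E(X|Q)=g(u),\qquad \operatorname{var}(X|Q)=\sigma^2(u).\tag{1}$$

Let $I=\{i:R_i=0\}$ and $K_h(t)=K(t/h)/h$, where $K$ is a kernel of order $r$. For $i\in I$, put

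$$\hat p_i=\frac1n\sum_kR_kK_h(u_i-u_k),\qquad w_{ik}=\frac{R_kK_h(u_i-u_k)}{n\hat p_i}.$$

If $\hat p_i=0$, the ratio is undefined, and we give weight one to the nearest complete case. We disregard the exponentially unlikely event that no case is complete.

Let $T_i(b)=W_i(y_i-W_i^\top b)$ and $\psi_i(b)=E\{T_i(b)|Q_i\}$. Replacing $X_i$ by $X_k$ in $W_i$ and $T_i(b)$ gives $W_{ik}$ and $T_{ik}(b)$. We omit the argument when $b=\beta$. The estimator $\hat\beta_A$ solves

$$\Delta(b)=n^{-1/2}\Big\{\sum_iR_iT_i(b)+\sum_{i\in I}\sum_kw_{ik}T_{ik}(b)\Big\}=0.\tag{2}$$

As in the proof of Sun and Wang, the weights are computed at the true index and do not vary with $b$.

### 2.2 Proof by linearization

Let $\pi^*(u)=P(R=1|u)$ and $a=(1-\pi^*)/\pi^*$. A superscript $0$ means that $Z$ is averaged over its law given $u$ and $R=0$, with $u$ and $X$ held fixed. Define

$$U_i(b)=R_iT_i(b)+(1-R_i)\psi_i(b)+R_ia(u_i)\{T_i^0(b)-\psi_i^0(b)\}.$$

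To compare $\Delta(\beta)$ with $n^{-1/2}\sum_iU_i$, Sun and Wang first expand each kernel ratio with a second-order remainder. They next take the conditional mean of the linear term given the complete cases and approximate it to order $h^r$. They then bound the conditional variance and reassemble the sum. Each approximation needs a rate, and the second uses smoothness of $a$ and of $E(Z|u,R=0)$.

## 3 Proposed approach

### 3.1 The issue of small denominators

Let $f$ be the density of $u$, and put $p=\pi^*f$ and $p_i=p(u_i)$. The linearization argument uses pointwise error orders simultaneously for all $i\in I$. It thereby treats $p_i$ and $\hat p_i$ as bounded away from zero, which the printed conditions do not imply. Condition (ix)(a) in Appendix A.1 is a weak form of this tacit assumption. Condition (ix)(b) dispenses with it for log-concave kernels.

### 3.2 Donor weights and an exact identity

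Put

$$S_k=\binom{1}{X_k}\varepsilon_k,\qquad s(u)=E(S|u),\qquad e_k=S_k-s(u_k),\qquad L_i=\begin{pmatrix}1&0\\0&1\\Z_i&0\end{pmatrix}.$$

Since $\varepsilon=u-\beta_0-\beta_1X$, model (1) and MAR give $E(S|Q,R)=s(u)$. Thus $T_i=L_iS_i$ and $\psi_i=L_is(u_i)$. The last term of $U_k$ is therefore $R_kH(u_k)e_k$, where

$$H(u)=a(u)E(L|u,R=0)=E\{(1-R)L|u\}/\pi^*(u).$$

We set $H=0$ where $p=0$. Because $y_i-W_{ik}^\top\beta=\varepsilon_k+u_i-u_k$, we also have

$$T_{ik}=\psi_i+L_ie_k+\delta_{ik},\qquad \delta_{ik}=L_i\Big\{s(u_k)-s(u_i)+(u_i-u_k)\binom1{X_k}\Big\}.$$

Define the total weight of donor $k$ by $\hat H_k=\sum_{i\in I}w_{ik}L_i$. Using $\sum_kw_{ik}=1$ and interchanging two sums, we obtain

$$n^{1/2}\Delta(\beta)-\sum_iU_i=\sum_kR_k\{\hat H_k-H(u_k)\}e_k+\sum_{i\in I}\sum_kw_{ik}\delta_{ik}.\tag{3}$$

Given the design, the first sum on the right has independent centered terms. Mean-square consistency of the $\hat H_k$, at any rate, is enough to make it negligible.

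## 4 Asymptotic properties

The two lemmas below control the two sums in (3). Conditions (i)–(vii) of Appendix A.1 are those of Sun and Wang, and (viii)–(ix) are the tail conditions.

**Lemma 1** *Under MAR, model* (1) *and conditions* (i)–(ix),
$$n^{-1}\sum_kR_k|\hat H_k-H(u_k)|^2=o_p(1).$$

**Lemma 2** *Under the same assumptions,*
$$\sum_{i\in I}\Big|\sum_kw_{ik}\delta_{ik}\Big|=o_p(n^{1/2}).$$

Appendices A.2 and A.3 prove the lemmas under (ix)(a). The only property of the denominators used there is $\hat p_i/p_i\to1$ uniformly. Appendix A.5 adds what is needed under (ix)(b), a step with no counterpart in the original proof.

**Theorem 1** *Assume MAR, model* (1) *and conditions* (i)–(ix). *With probability tending to one, Eq.* (2) *and the equation $\sum_iU_i(b)=0$ have unique solutions $\hat\beta_A$ and $\tilde\beta$. They satisfy $n^{1/2}(\hat\beta_A-\tilde\beta)=o_p(1)$, and*

$$n^{1/2}(\hat\beta_A-\beta)=D^{-1}n^{-1/2}\sum_iU_i+o_p(1)\xrightarrow{\mathcal D}N(0,D^{-1}\mathcal MD^{-1}).$$

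*Here $D=E(WW^\top)$ and $\mathcal M=\operatorname{cov}(U_1)=\mathcal A+\mathcal B+\mathcal C+\mathcal C^\top$, with*

$$\begin{aligned}
\mathcal A&=E(\pi TT^\top)+E\{(1-\pi)\psi\psi^\top\},\\
\mathcal B&=E\{\pi a^2(u)(T^0-\psi^0)(T^0-\psi^0)^\top\},\\
\mathcal C&=E\{\pi a(u)T(T^0-\psi^0)^\top\}.
\end{aligned}$$

The proof is in Appendix A.4. Sun and Wang write the cross term as $2\mathcal C$. This must be read as $\mathcal C+\mathcal C^\top$, since $\mathcal C$ need not be symmetric.

## 5 Illustrative counterexamples

This section shows that neither (viii) nor (ix) can be omitted. It is not used in the proof of Theorem 1.

Fix $\nu>2$. With probability $1/2$, let $X$ be a fair sign, and let $\varepsilon$ be independent of $X$ with a smooth even density supported on $[-1/2,1/2]$. Otherwise let $\varepsilon=0$, and let $X$ have a smooth density supported on $[2,\infty)$ and proportional to $x^{-\nu-1}$ for large $x$. Put $y=X+\varepsilon$ and $Z=\zeta X$. Here the fair sign $\zeta$, the fair coin $R$ and the pair $(X,\varepsilon)$ are independent.

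Then $\beta=(0,1,0)^\top$, $u=y$, and $X$ is a function of $u$. The functions $E(T|u)$ and $E(TT^\top|u)$ are polynomials on two separated compact intervals and vanish on $[2,\infty)$, so they have smooth bounded versions. Model (1) and conditions (ii)–(vii) hold.

Let $\tilde X_i$ be $X_i$ if it is observed and $\sum_kw_{ik}X_k$ otherwise. The last row of (2) can be written as

$$b_1\sum_i\zeta_iX_i(y_i-\tilde X_i)=(b_1-1)\sum_iZ_iy_i+b_0\sum_iZ_i+b_Z\sum_iZ_i^2.$$

If $\hat\beta_A-\beta=O_p(n^{-1/2})$, the sum on the left is $O_p(n^{1/2})$. Its coefficients are independent of the signs $\zeta_i$. With conditional probability at least $1/2$, its modulus is therefore at least that of its largest coefficient. Hence root-$n$ consistency requires

$$\max_i|X_i(y_i-\tilde X_i)|=O_p(n^{1/2}).\tag{4}$$

**Example 1** Take $2<\nu<4$, the Gaussian kernel and any bandwidth satisfying (i). With probability bounded away from zero, one incomplete case has $X_i>2n^{1/\nu}$ while all other $X_k\le n^{1/\nu}$. The maximum in (4) then exceeds $2n^{2/\nu}$, so (4) fails. Only (viii) is violated, and $W$ has all moments of order below $\nu$. Thus no smaller exponent can replace $4$ in (viii).

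**Example 2** Take $\nu=5$, $r=4$ and $h=n^{-1/3}$. Let $K$ be smooth, even and supported on $[-3,3]$, with $K(t)=1+\exp(-1/t^2)$ near zero and $K=-1$ on $[1,2]$. Choose its values on $2<|t|<3$ so that $\int K=1$ and $\int t^2K=0$. Conditions (i)–(viii) hold.

Put $m=(nh)^{1/6}$ and cut $[m,2m]$ into cells of length $8h$, each having probability of order $1/n$. Call a cell special if it contains exactly three cases: an incomplete case $i$ within $h$ of its center, a donor within $h/\log n$ of $u_i$, and a donor at distance between $h$ and $2h$ from $u_i$. By the multinomial formula, a cell is special with probability of order $1/\log n$. The joint probability for two cells is at most $1+o(1)$ times the product of their probabilities. There are about $m/(8h)$ cells, so Chebyshev's inequality gives a special cell with probability tending to one.

In that cell, the two kernel values sum to a number in $(0,e^{-\log^2n}]$. Hence $|y_i-\tilde X_i|\ge(h/2)e^{\log^2n}$ for large $n$, and (4) fails again.

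## 6 Concluding remarks

The proof uses less smoothness than the original statement assumes. It does not use (iii) or (v), and it needs no derivatives of $a$, $E(Z|u,R=0)$ or $E(TT^\top|u)$. It does not give the remainder rate in Lemma 1 of Sun and Wang, which is not part of their theorem. We also do not claim that (ix) is the weakest possible condition on the denominators.

Two limitations are inherited from the original result. First, the boundedness in (vi) excludes jointly normal data. Second, neither proof covers weights that are recomputed from an estimate of $\beta_Z$, and we make no claim about that version of the estimator.

## Appendix A

### A.1 Regularity conditions

A kernel of order $r\ge2$ is a bounded even function with $\int K=1$, $\int t^jK=0$ for $1\le j<r$, and $\int|t|^{r+2}|K|<\infty$. We call a density or conditional expectation *regular* if it has a version on $\mathbb R$ whose derivatives of orders $0,\dots,r$ are continuous and bounded. This is our reading of the almost-everywhere smoothness assumed by Sun and Wang and used in their Taylor expansions. Their conditions are as follows.

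(i) $nh^2\to\infty$ and $nh^{2r}\to0$.

(ii) $\pi\ge c_0>0$.

(iii) $\pi^*$ is regular.

(iv) The density of $u$ and its conditional densities given $R$ are regular.

(v) The two conditional densities have a common support, on which $f_{u|R=0}/f_{u|R=1}$ is bounded.

(vi) $E(T|u)$ and $E(TT^\top|u)$ are regular.

(vii) $E(TT^\top)$ and $D$ are finite and positive definite.

Their single-index model has a smooth link. We take this to mean that $g',\dots,g^{(r)}$ are continuous and bounded, with bounded error variance $\sigma^2$. When $\beta_1\ne0$, this already follows from (vi), because $\beta_1X=u-\beta_0-\varepsilon$.

The tail conditions are the following.

(viii) $E|W|^4<\infty$.

(ix) Either (a) $E\{(1-R)p(u)^{-\kappa}\}<\infty$ for some $\kappa>2$, or (b) $K$ is a log-concave density.

Case (b) includes the Gaussian, Epanechnikov, uniform, triangular and biweight kernels.

Below, $|\cdot|$ is the Euclidean norm of a vector or matrix, variances are summed over entries, $c$ and $C$ are positive constants, and $n$ is large. Put $\Lambda_i=1+|u_i|+|Z_i|$. Then $E\Lambda^4<\infty$, since $u=\beta_0+\beta_1E(X|u)+E(\varepsilon|u)$ and the last term is bounded. Note also that $c_0f\le p\le f$ and that $p$ is regular.

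### A.2 Proof of Lemma 1 under (ix)(a)

*Proof* For all $v$ and $x$, we have $0\le p(v+x)\le p(v)+p'(v)x+Cx^2$. Taking the discriminant gives the inequality of Glaeser (1963) and a consequence of it:

$$|p'(v)|\le Cp(v)^{1/2},\qquad p(v+x)\le C\{p(v)+x^2\}.\tag{A.1}$$

Let $\tau=n^{-1/2}\log^2n$ and $J=\{i\in I:p_i\ge\tau\}$. By (i), $h^r=o(\tau)$. For $i\in J$, (i) and (A.1) give

$$\frac1n\int K_h^2(u_i-v)p(v)\,dv\le C\frac{p_i+h^2}{nh}\le\frac{Cp_i^2}{\log^2n}.\tag{A.2}$$

Given a case $i\in J$, the variable $\hat p_i$ is a sum of independent terms bounded by $C/(nh)\le Cp_i/\log^2n$. Its mean is $(1-1/n)p_i+O(h^r)$, and (A.2) bounds its variance. For fixed $0<\eta<1$, Bernstein's inequality bounds the probability of $|\hat p_i/p_i-1|>\eta$ by $2\exp(-c\eta^2\log^2n)$. A union bound yields

$$\max_{i\in J}|\hat p_i/p_i-1|=o_p(1).\tag{A.3}$$

Under (ix)(a), $P(J\ne I)\le Cn\tau^\kappa\to0$. It therefore suffices to prove both lemmas with $J$ in place of $I$.

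Put $H_n=H\,1(p\ge\tau)$ and

$$\tilde H_k=\frac1n\sum_{i\in J}K_h(u_i-u_k)\frac{L_i}{p_i}.$$

Given $R_k=1$ and $u_k=v$, this is a sum of $n-1$ i.i.d. terms with total mean $(1-1/n)(K_h*H_n)(v)$. By (A.2), its variance integrated against $p(v)\,dv$ is at most $CE|L|^2/\log^2n$. Jensen's inequality gives

$$\int|H_n|^2\,dv\le CE\big[(1-R)|L|^2\,1\{p(u)\ge\tau\}/p(u)\big].\tag{A.4}$$

The right side is bounded under (viii) and (ix)(a), by the Cauchy–Schwarz inequality. Thus $H_n\to H$ in $L^2(dv)$. Since $K_h$ is an approximate identity and $p$ is bounded,

$$\int|K_h*H_n-H|^2p\,dv\to0.\tag{A.5}$$

It follows that $n^{-1}\sum_kR_k|\tilde H_k-H(u_k)|^2\to0$ in mean.

Let $\bar H_k$ be defined as $\tilde H_k$ with $|K|$ and $|L_i|$ in place of $K$ and $L_i$. The same mean and variance calculation gives $n^{-1}\sum_kR_k\bar H_k^2=O_p(1)$. By (A.3), replacing $p_i$ by $\hat p_i$ changes $\tilde H_k$ by at most $o_p(1)\bar H_k$, uniformly in $k$. For $R_k=1$, the result of this replacement is $\sum_{i\in J}w_{ik}L_i$. □

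### A.3 Proof of Lemma 2 under (ix)(a)

*Proof* For $i\in J$, write $\sum_kw_{ik}\delta_{ik}=V_i/\hat p_i$, where $V_i=n^{-1}\sum_kR_kK_h(u_i-u_k)\delta_{ik}$. Since $Z_i$ does not multiply $X_k$ in $\delta_{ik}$,

$$|\delta_{ik}|\le C|u_i-u_k|(\Lambda_i+|X_k|).\tag{A.6}$$

Moreover, $E(X_k^2|u_k,R_k=1)\le C(1+u_k^2)$.

Condition on case $i$, and indicate this by a subscript $i$. The mean of $\delta_{ik}$ given also $R_k=1$ and $u_k=v$ is

$$\varphi(v)=L_i\Big\{s(v)-s(u_i)+(u_i-v)\binom1{g(v)}\Big\}.$$

For $|v-u_i|\le h|t|$ and $1\le j\le r$,

$$|\varphi(v)|\le Ch\Lambda_i(1+|t|)^2,\qquad|\varphi^{(j)}(v)|\le C\Lambda_i(1+|t|).\tag{A.7}$$

Now $V_i$ is a sum of i.i.d. terms with total mean $(1-1/n)\int K(t)(p\varphi)(u_i+ht)\,dt$. Since $\varphi(u_i)=0$ and $K$ has order $r$, Taylor's formula and (A.6) give

$$\begin{aligned}
|E_iV_i|&\le Ch^r\int|t^rK(t)|\sup_{|v-u_i|\le h|t|}|(p\varphi)^{(r)}(v)|\,dt,\\
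\operatorname{var}_iV_i&\le C\Lambda_i^2\,\frac hn\int(1+|t|)^4K^2(t)\,p(u_i+ht)\,dt.
\end{aligned}\tag{A.8}$$

Hence $E_i|V_i|\le C\Lambda_i\{h^r+(h/n)^{1/2}\}$. Under (ix)(a), $E\{(1-R)\Lambda/p(u)\}<\infty$, and so

$$E\sum_{i\in J}|V_i|/p_i\le Cn\{h^r+(h/n)^{1/2}\}=o(n^{1/2}).\tag{A.9}$$

The lemma follows from (A.3). □

### A.4 Proof of Theorem 1

*Proof* Let $\mathcal F$ be generated by all $(u_i,R_i,(1-R_i)Z_i)$. The $\hat H_k$ are $\mathcal F$-measurable. Given $\mathcal F$, the vectors $R_ke_k$ are independent and centered, and their second moments are bounded by (ii) and (vi). By Lemma 1, the first sum on the right of (3) has conditional second moment $o_p(n)$. Conditional Chebyshev's inequality and Lemma 2 give

$$\Delta(\beta)=n^{-1/2}\sum_iU_i+o_p(1).$$

Equation (2) is affine: $\Delta(b)=\Delta(\beta)-\hat D\,n^{1/2}(b-\beta)$, where

$$\hat D=\frac1n\Big\{\sum_iR_iW_iW_i^\top+\sum_{i\in I}\sum_kw_{ik}W_{ik}W_{ik}^\top\Big\}.$$

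The entries not involving $X$ are ordinary sample means. The imputed part of every other entry is an entry of $n^{-1}\sum_kR_k\hat H_kX_k^j$, with $j=1$ or $2$. By Lemma 1, (viii) and the Cauchy–Schwarz inequality, we may replace $\hat H_k$ here by $H(u_k)$. The limit is then

$$E\{RH(u)X^j\}=E\{(1-R)L\,E(X^j|u)\}=E\{(1-R)LX^j\},$$

where both equalities use (1) and MAR. Thus $\hat D\to D$ in probability, which proves existence, uniqueness and the expansion for $\hat\beta_A$.

The function $U_i(b)$ is also affine. The slope of its first two terms has mean $-D$. Each nonzero entry in the slope of its third term is an entry of $-R_iH(u_i)\{X_i^j-E(X_i^j|u_i)\}$, which has mean zero. The law of large numbers therefore gives the same conclusions for $\tilde\beta$.

Finally, the $U_i$ are i.i.d. and square integrable, with $EU_i=ET=0$. The central limit theorem applies. Expanding $E(U_1U_1^\top)$ with $R(1-R)=0$ and $E(R|X,Q)=\pi$ gives the formula for $\mathcal M$. □

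### A.5 Proof of Lemmas 1 and 2 under (ix)(b)

*Proof* Now $r=2$ and $h^2=o(\tau)$. An even log-concave density is nonincreasing on $[0,\infty)$ and satisfies

$$K(x+t)\le K(x)K(t)/K(0)\le CK(x)e^{-ct},\qquad x,t\ge0.\tag{A.10}$$

Condition (ix)(a) was used only to obtain (A.5), to obtain (A.9), and to discard $I\setminus J$. We take these in turn.

*Proof of* (A.5). Jensen's inequality and (A.1) give $\int|K_h*F|^2p\le C\int|F|^2(p+h^2)$ for any $F$. Take $F=H_n-\phi$, where $\phi$ is continuous with compact support. By (A.4), $h^2\int|H_n|^2\le Ch^2/\tau\to0$. The bound therefore tends to $C\int|H-\phi|^2p$, which can be made arbitrarily small. Since $K_h*\phi\to\phi$ uniformly, (A.5) follows. The same argument applies with $|L|$ in place of $L$, as needed for $\bar H_k$.

*Proof of* (A.9). For $i\in J$ we have $h\le p_i^{1/2}$. On $|v-u_i|\le h|t|$, (A.1) then gives $p(v)\le Cp_i(1+|t|)^2$ and $|p'(v)|\le Cp_i^{1/2}(1+|t|)$. By (A.7), each term of $(p\varphi)''=p''\varphi+2p'\varphi'+p\varphi''$ is at most $C\Lambda_ip_i^{1/2}(1+|t|)^3$ in norm. So (A.8) yields

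$$E_i|V_i|\le C\Lambda_ip_i^{1/2}\{h^2+(h/n)^{1/2}\}.$$

This proves (A.9), because the Cauchy–Schwarz inequality gives

$$\big[E\{\Lambda p(u)^{-1/2}\}\big]^2\le E\Lambda^4\cdot c_0^{-1}\int(1+|v|)^{-2}\,dv<\infty.$$

*The cases in $I\setminus J$.* We have $P\{p(u)<\tau\}\le P(|u|>\tau^{-1/5})+2\tau^{4/5}/c_0\le C\tau^{4/5}$. Hölder's inequality gives

$$\sum_{i\in I\setminus J}\Lambda_i=O_p(n\tau^{3/5}),\qquad\sum_{i\in I\setminus J}\Lambda_i^2=O_p(n\tau^{2/5}).\tag{A.11}$$

Order the sample by its index. Given all the $Q_i$, any $j$ specified cases are all incomplete with probability at most $(1-c_0)^j$. The longest run of incomplete cases thus has length $\ell=O_p(\log n)$.

If $k$ is the $j$th donor met in moving from $u_i$ toward $u_k$, monotonicity of $K$ gives $w_{ik}\le1/j$. For each $k$ and $j$ there are at most $2\ell$ such cases $i$, so $\sum_{i\in I}w_{ik}\le2\ell(1+\log n)$. By the Cauchy–Schwarz inequality, $\sum_kw_{ik}=1$ and (A.11),

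$$\frac1n\sum_k\Big|\sum_{i\in I\setminus J}w_{ik}L_i\Big|^2\le\frac{2\ell(1+\log n)}n\sum_{i\in I\setminus J}|L_i|^2=o_p(1).$$

This completes the proof of Lemma 1.

Let $d_i$ be the distance from $u_i$ to the nearest donor, and let $\Lambda_*=\max_i\Lambda_i$. The finite fourth moment gives $\Lambda_*=o_p(n^{1/4})$. A gap between consecutive indices contributes to $d_i$ only if every case from $i$ up to that gap is incomplete. Given all the $Q_i$, the expected number of such $i$ is at most $2/c_0$. The gaps sum to at most $2\Lambda_*$, so $\sum_{i\in I}d_i=O_p(\Lambda_*)$.

By (A.10), $w_{ik}\le n^{-2}$ whenever $|u_i-u_k|>d_i+Ch\log n$. This bound and the bound $1/j$ above also hold under the convention for $\hat p_i=0$. From (A.6) and the moment bound following it,

$$\begin{aligned}
E\Big(\sum_{i\in I\setminus J}\sum_kw_{ik}|\delta_{ik}|\,\Big|\,\mathcal F\Big)
&\le C\sum_{i\in I\setminus J}\sum_kw_{ik}|u_i-u_k|(\Lambda_i+|u_i-u_k|)\\
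&\le C\Big(h\log n\sum_{i\in I\setminus J}\Lambda_i+\Lambda_*\sum_{i\in I}d_i+\Lambda_*^2\Big).
\end{aligned}$$

By (A.11) and $h=o(n^{-1/4})$, the first term is $O_p(n^{9/20}\log^3n)$. The other two are $O_p(\Lambda_*^2)=o_p(n^{1/2})$. Conditional Markov's inequality completes the proof of Lemma 2. □
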